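\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,mathtools,amssymb,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HMC}{\mathrm{HMC}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{On the Acceleration of Ideal Hamiltonian Monte Carlo\\
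in Wasserstein Distances of Every Order Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On quadratic potentials, partial velocity refreshment is known to speed up ideal Hamiltonian Monte Carlo by a $\sqrt{\kappa}$ factor in Wasserstein-2 distance. We prove that the speed-up holds for all strongly convex, smooth potentials and for all Wasserstein distances of order $p\in(1,\infty]$. From any initial law and in any dimension, $\cO(\sqrt{\kappa}\log(\kappa p'/\epsilon))$ iterations shrink the $W_p$ distance to the target by a factor $\epsilon$, where $p'$ is the conjugate exponent. For $p=2$, variable damping improves this to $\cO(\sqrt{\kappa}\log(1/\epsilon))$. The rate is optimal among deterministic schedules, and the order $p=1$ cannot be included.
\end{abstract}

\section{Introduction}
Hamiltonian Monte Carlo (HMC) \cite{duane} samples from $\pi_x\propto e^{-f}$ on $\R^d$ by alternating random refreshments of a velocity with the dynamics
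\begin{equation}\label{eqn:hmc}
dx_t=v_t\,dt\qquad dv_t=-\nabla f(x_t)\,dt\,.
\end{equation}
Both moves preserve $\pi=\pi_x\otimes\gamma$, where $\gamma=\cN(0,\Id)$. We study the ideal sampler, which has access to the exact flow map $\HMC_t$ of \eqref{eqn:hmc}. The potential $f$ is $C^2$ with $\mu\Id\preceq\nabla^2f\preceq L\Id$ and $\mu>0$. We write $\kappa=L/\mu$, and $\rho_K$ for the law of the position after $K$ iterations.

Discarding the velocity after each short trajectory dissipates too much energy, and the chain then needs order $\kappa$ iterations. Jiang \cite[Proposition 1]{jiang} showed that for quadratic $f$, keeping most of the velocity brings this down to $\cO(\sqrt\kappa\log(1/\epsilon))$ in $W_2$. Section 3.3 of that paper proposes the integration time $T=1/(2\sqrt L)$ and the damping $\eta=1-1/\sqrt\kappa$ for general $f$, and leaves their analysis open. Our main result, Proposition \ref{prop:main}, is that these parameters give
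\[
W_p(\rho_K,\pi_x)\le C\kappa^C(p')^{3/2}e^{-cK/\sqrt\kappa}\,W_p(\rho_0,\pi_x)\qquad\text{for all }p\in(1,\infty]\,.
\]
Here $1/p+1/p'=1$, and $c,C$ always denote positive universal constants. The exponential rate does not depend on $p$. The case $p=\infty$ is an almost sure guarantee: if the input can be coupled to lie within a fixed distance of an exact sample, the output can be coupled to lie within an exponentially smaller one. For $p=2$, Proposition \ref{prop:variable} removes the factor $\kappa^C$ by varying the damping, so the complexity of \cite{jiang} holds on the whole class with no logarithmic loss.

For quadratics such bounds come from contracting two coupled copies of the chain. That route is closed in general, because it would also give the bound for $p=1$, which is false (Section \ref{sec:tight}). We instead prove that the chain is hypercontractive, use this to compare the masses that $\rho_K$ and $\pi_x$ give to arbitrary sets, and recover a coupling from isoperimetry.

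\subsection{Related Work}
Chen and Vempala \cite{chen} obtained the tight $W_2$ complexity $\cO(\kappa\log(1/\epsilon))$ for fully refreshed HMC with constant integration time. Accelerated Wasserstein bounds for Gaussian targets appear in \cite{gouraud,wang,jiang}.

Beyond Gaussians, acceleration has been established in divergences. Lu and Wang \cite{luwang} treated randomized HMC in $\chi^2$. Lu \cite{lu} proved accelerated entropy decay for under-damped Langevin dynamics with an optimal transport corrector, and Li and Lu \cite{lilu} strengthened this to hypercontractivity and R\'enyi decay. Monmarch\'e and Wang \cite{mw} and Mitra, Srinivasan, Wang and Wibisono \cite{mitra} proved accelerated entropy decay for randomized HMC. Bou-Rabee obtained square-root dependence on $\kappa$ for Metropolis-adjusted samplers \cite{br-persist,br-resonance}, and ruled it out for the standard unadjusted splittings with fixed parameters \cite{br-strang}.

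The papers \cite{lu,lilu,mw,mitra} are the closest to ours. Through Talagrand's inequality they bound $W_2$ in terms of the initial divergence, which for the diffusion can be traded for the initial $W_2$ distance by a smoothing estimate \cite{acz}. No R\'enyi divergence of a fixed finite order controls $W_\infty$, however. To our knowledge, an accelerated dimension-free bound from $W_p$ to $W_p$ over this class of potentials was not known for any $p\ne2$, for either HMC or under-damped Langevin dynamics. Borrowed techniques are credited where they are used.

\section{Dissipation on Strongly-Convex, Smooth Potentials}\label{sec:diss}
The sampler is the generalized HMC of \cite{horowitz} with exact flow. Algorithm 1 of \cite{jiang} splits each refreshment into two halves with parameter $\sqrt\eta$, which does not change the law of the positions.
\begin{algorithm}[H]
\caption{Ideal HMC with partial refreshment}\label{alg}
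\begin{algorithmic}
\Require $(x_0,v_0)\sim\rho_0\otimes\gamma$, times $T_k>0$, dampings $\eta_k\in[0,1]$, number of iterations $K\ge1$
\For{$k=0,\dots,K-1$}
\State $v_k'=\eta_kv_k+b_kz_k$, with $b_k=\sqrt{1-\eta_k^2}$ and an independent $z_k\sim\gamma$
\State $(x_{k+1},v_{k+1})=\HMC_{T_k}(x_k,v_k')$
\EndFor
\State\Return $x_K$
\end{algorithmic}
\end{algorithm}
In Sections \ref{sec:diss} and \ref{sec:wass} we take $T_k=T=1/(2\sqrt L)$. Multiplying position and time by $4\sqrt L$, we may assume that
\[
T=2,\qquad L=1/16,\qquad \mu=\omega^2/16,\qquad\text{where }\omega:=\kappa^{-1/2}.
\]
Until Section \ref{sec:variable} we also take $\eta_k=\eta=1-\omega$, so that $b_k=b$ satisfies $\omega\le b^2\le2\omega$. We write $P$ for the kernel of one iteration, $P^*$ for its adjoint in $L^2(\pi)$, and $A^s$ for the closed $s$-neighborhood of a set $A$. Besides basic optimal transport \cite{villani}, we use the following facts.
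\begin{enumerate}
\item[(F1)] Talagrand and log-Sobolev inequalities \cite{bgl}: $W_2^2(\nu,\pi_x)\le2\KL(\nu\|\pi_x)/\mu$, and the same holds for $\pi$. A law $\nu$ with mean $m$ has $|m|^2\le2\KL(\nu\|\gamma)\le\E_\nu|\nabla\log(d\nu/d\gamma)|^2$.
\item[(F2)] Nelson's inequality \cite{nelson}, in its dual form: if $\gamma_\eta$ is the law of two standard Gaussian vectors with correlation $\eta\in[0,1)$, then every law $\nu$ on $\R^d\times\R^d$ with marginals $\nu^1,\nu^2$ has $\KL(\nu^1\|\gamma)+\KL(\nu^2\|\gamma)\le(1+\eta)\KL(\nu\|\gamma_\eta)$.
\item[(F3)] Bakry--Ledoux isoperimetry \cite{bl}: $\Phi^{-1}(\pi_x(A^s))\ge\Phi^{-1}(\pi_x(A))+\sqrt\mu\,s$, where $\Phi$ is the normal distribution function. Also $(\Phi^{-1})'(a)\le C/(\bar a\sqrt{\log(e/\bar a)})$, where $\bar a:=\min(a,1-a)$.
\end{enumerate}

\subsection{Hamiltonian Flow}
For a law $\nu$ on phase space with position marginal $\nu^x$, let $\nabla\phi$ be the Brenier map from $\nu^x$ to $\pi_x$, and put
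\begin{gather*}
H(\nu)=\KL(\nu\|\pi),\qquad h(\nu)=\KL(\nu^x\|\pi_x),\qquad I(\nu)=H(\nu)-h(\nu),\\
w(\nu)=\tfrac12W_2^2(\nu^x,\pi_x),\qquad \cC(\nu)=\E_\nu[(x-\nabla\phi(x))\cdot v]\,.
\end{gather*}
The flow conserves $H$. The quantity $I$ is the conditional relative entropy of $v$ given $x$, and $\cC$ is the corrector of \cite{lu}. By (F1),
\begin{equation}\label{eqn:basic}
w\le h/\mu,\qquad|\cC|\le2\sqrt{wI}\,.
\end{equation}
Let $\cG$ be the class of positive $C^1$ functions $g$ with $g$, $1/g$ and $\nabla g$ bounded. It is preserved by the flow and by the over-damped Langevin semigroup of $\pi$ on $\R^{2d}$.

The refreshments act on $I$ only at the two ends of a trajectory, so we first show that $I$ cannot be much larger in between. The proof uses heat flow monotonicity, in the spirit of \cite{cll}.

\begin{lemma}[Entropy between refreshments]\label{lem:between}
Let $d\nu/d\pi\in\cG$, and let $\nu_s$ be the image of $\nu$ under $\HMC_s$. Then $I(\nu_s)\le C(I(\nu_{-1})+I(\nu_1))$ for all $|s|\le1$.
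\end{lemma}
\begin{proof}
Write $\HMC_s=(X_s,V_s)$. A solution of the linearized equation satisfies $|\ddot\xi|\le|\xi|/16$. For initial data of unit norm, $\sup_{|s|\le1}|\xi_s|\le\sqrt2\cdot32/31$, and integrating $\ddot\xi$ once and twice gives
\begin{equation}\label{eqn:jac}
\Big\|D\HMC_s-\begin{bmatrix}\Id&s\Id\\0&\Id\end{bmatrix}\Big\|_{op}\le\frac18\,.
\end{equation}
Evolve $\nu=g\pi$ by the over-damped Langevin semigroup of $\pi$ in an auxiliary time $\tau$. In the rest of this proof, dots are derivatives in $\tau>0$ and $\|\cdot\|$ is the $L^2(\nu)$ norm. Put $(\alpha,\beta)=(\nabla_x\log g,\nabla_v\log g)$ and $F=\|\alpha\|^2+\|\beta\|^2$, so that $\dot H=-F$. Let $h_s=h(\nu_s)$, $I_s=I(\nu_s)$, $q_s=d\nu_s^x/d\pi_x$, and
\[
G_s=\nabla\log q_s(X_s),\qquad m_s=\E_\nu[V_s|X_s]\,.
\]
The density of $\nu_s$ is $g\circ\HMC_{-s}$. By \eqref{eqn:jac}, its logarithmic gradient at $(X_s,V_s)$ is $(\alpha,\beta-s\alpha)$, up to an error of norm at most $\sqrt F/8$. Its conditional expectation given $X_s$ is $(G_s,m_s)$, where the second component uses Gaussian integration by parts. Moreover
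\[
-\dot h_s=\int\nabla(\log q_s\circ X_s)\cdot\nabla g\,d\pi=\E_\nu[G_s\cdot DX_s\nabla\log g]\,,
\]
so that $|\dot h_s|\le\|G_s\|(\|\alpha+s\beta\|+\sqrt F/8)\le3F$. With (F1) we obtain, for all $|s|\le1$,
\begin{equation}\label{eqn:crude}
|\dot I_s|\le4F,\qquad I_s\le2F\,.
\end{equation}
For $s=\pm1$, the vector $2G_s+sm_s$ equals $\E_\nu[\alpha+s\beta|X_s]$ up to an error of norm at most $\sqrt{5F}/8\le0.28\sqrt F$. Put $B_s=\|\alpha+s\beta\|+0.28\sqrt F$. Using $\|m_s\|^2\le2I_s$,
\[
-\dot h_s\le\tfrac12(B_s+\|m_s\|)B_s\le0.55B_s^2+\tfrac52I_s\,.
\]
The parallelogram law gives $B_1^2+B_{-1}^2\le2(1.28)^2F$. Hence $S:=I_1+I_{-1}=2H-h_1-h_{-1}$ satisfies $\dot S\le-F/6+3S$. Since $S\ge0$, it follows that $\int_0^1F\,d\tau\le6e^3S|_{\tau=0}$. Finally, \eqref{eqn:crude} gives $I_s|_{\tau=0}\le6\int_0^1F\,d\tau$.
\end{proof}

The bound $3I-H$ on the second derivative in the next proof goes back to Lu \cite{lu}; see \cite{mw,mitra,br-persist} for versions along the Hamiltonian flow. We include the derivation, and Lemma \ref{lem:between} turns it into an estimate involving only the endpoints.

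\begin{lemma}[One trajectory]\label{lem:flow}
There is a universal $C_0$ with the following property. Let $d\nu/d\pi\in L^2(\pi)$, let $\nu^+$ be the image of $\nu$ under $\HMC_2$, and put $B=C_0(I(\nu)+I(\nu^+))-2H(\nu)$. Then
\[
\cC(\nu^+)\le\cC(\nu)+B,\qquad w(\nu^+)\le w(\nu)+2\cC(\nu)+B\,.
\]
\end{lemma}
\begin{proof}
First let the density be in $\cG$, and let $\nu_t$ be the law at time $t$. Denote by $\varrho_t$ the Lebesgue density of $x$, and by $m_t(x),\Sigma_t(x)$ the conditional mean and covariance of $v$. These are $C^1$ in $(t,x)$. On bounded time intervals, $m$, $\Sigma$ and $\log(\varrho/\pi_x)$ are bounded with bounded $x$-gradients. Taking moments in Liouville's equation gives
\[
\partial_t\varrho+\dv(\varrho m)=0,\qquad
\partial_tm+(m\cdot\nabla)m=-\nabla f-\varrho^{-1}\dv(\varrho\Sigma)\,,
\]
and the last expression grows at most linearly in $x$.

Fix $t_0\in[0,2]$ and let $\nabla\phi$ be the Brenier map at that time. Solve $\dot Y_t=m_t(Y_t)$ with $Y_{t_0}=Y\sim\varrho_{t_0}$, so that $Y_t\sim\varrho_t$. The $C^2$ function $\bar w(t)=\frac12\E|Y_t-\nabla\phi(Y)|^2$ dominates $w(\nu_t)$, with equality at $t_0$. We have $\bar w'(t_0)=\cC(\nu_{t_0})$ and
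\[
\bar w''(t_0)=\E|m|^2+\E[\nabla f(Y)\cdot(\nabla\phi(Y)-Y)]-\int(x-\nabla\phi)\cdot\dv(\varrho\Sigma)\,dx\,.
\]
Integrate by parts against a cutoff, whose contribution vanishes in the limit because $\Sigma$ is bounded and $x-\nabla\phi\in L^2(\varrho)$. The distributional Hessian of $\phi$ dominates its absolutely continuous part $A$. With the convexity of $f$, this yields
\[
\bar w''(t_0)\le\E\big[|m|^2+\tr\Sigma-\tr(A\Sigma)+f(\nabla\phi(Y))-f(Y)\big]\,.
\]
Now $\tr(A\Sigma)\ge d+\log\det\Sigma+\log\det A$, and the Monge--Amp\`ere equation reads $\log\det A=\log(\varrho/\pi_x)+f\circ\nabla\phi-f$ almost everywhere. Among laws with given mean and covariance, the Gaussian is closest to $\gamma$ in relative entropy. Therefore
\[
\bar w''(t_0)\le\E[|m|^2+\tr\Sigma-d-\log\det\Sigma]-h(\nu_{t_0})\le3I(\nu_{t_0})-H(\nu)\le B/2\,,
\]
where the last step is Lemma \ref{lem:between} applied to $\nu_1$. So the continuous function $w(\nu_t)-Bt^2/4$ is touched from above at every point of $[0,2]$ by a $C^2$ function with nonpositive second derivative there. It is thus concave, with supergradient $\cC(\nu_t)-Bt/2$ at $t$. Both inequalities follow.

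In general, approximate the density in $L^2(\pi)$ by densities in $\cG$. The flow is an isometry of $L^2(\pi)$, so $H$ and $I$ converge at both ends. By stability and uniqueness of optimal couplings, the laws of $(x,v,\nabla\phi(x))$ converge weakly at both ends. Their fourth moments are bounded, so $w$ and $\cC$ converge too.
\end{proof}

\subsection{Partial Refreshment}
We now add the refreshments. As Li and Lu \cite{lilu} do for the diffusion, we reach hypercontractivity by weighting the stationary process at both ends of a time interval.

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
There is an integer $1\le n\le C\sqrt\kappa$ such that, with $\theta_k:=2^{-\lfloor k/n\rfloor/2}$, both $P^k$ and $P^{*k}$ are contractions from $L^s(\pi)$ to $L^q(\pi)$ whenever $s-1=\theta_k^2(q-1)>0$. In particular,
\begin{equation}\label{eqn:entropy}
\max\{H(\nu P^k),H(\nu P^{*k})\}\le\theta_k^2H(\nu)\,.
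\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi,\psi$ be positive functions, bounded above and away from zero. Weight the law of the stationary chain by $\varphi(x_0,v_0)\psi(x_n,v_n)$ and normalize. The resulting process is Markov. Let $D$ be its relative entropy with respect to the stationary chain.

For the weighted process, let $H_k,I_k,\cC_k$ refer to the law of $(x_k,v_k)$, and $I_k',\cC_k'$ to that of $(x_k,v_k')$. Let $J_k$ be the conditional relative entropy of $(v_k,v_k')$ given $x_k$, with respect to $\gamma_\eta$. The chain rule, applied forward and backward from time $k$, gives
\[
D=H_k+\sum_{k\le j<n}(J_j-I_j)+\sum_{j<k}(J_j-I_j')\,,
\]
with all terms nonnegative. Put $e_j=2J_j-I_j-I_j'$ and $E=\sum_{j<n}e_j$. Then
\[
E=2D-H_0-H_n,\qquad D-E\le H_k\le D,\qquad e_j\ge\omega J_j\ge\omega\max(I_j,I_j')\,,
\]
the last by (F2). Since $v_k'-v_k=bz_k-\omega v_k$, (F1) gives
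\[
\|\E[v_k'-v_k|x_k]\|_{L^2}\le b\sqrt{2(J_k-I_k)}+\omega\sqrt{2I_k}\le4\sqrt{\omega e_k}\,.
\]
A refreshment does not change the Brenier map. So \eqref{eqn:basic} gives $|\cC_k'-\cC_k|\le C\sqrt{De_k/\omega}$ and $|\cC_k|\le8D/\omega$. Sum the first inequality of Lemma \ref{lem:flow} over the $n$ trajectories, and use $I_n\le D$ and $E\le2D$:
\[
2n(D-E)\le C_0\Big(\frac{2E}\omega+D\Big)+\frac{16D}\omega+C\sqrt{\frac{nDE}\omega}\le CD\Big(\frac1\omega+\sqrt{\frac n\omega}\Big)\,.
\]
Taking $n=\lceil C/\omega\rceil$ with $C$ large gives $E\ge D/2$, that is, $D\ge\frac23(H_0+H_n)$. By the Gibbs variational principle,
\[
\log\int\varphi P^n\psi\,d\pi=\E\log\varphi(x_0,v_0)+\E\log\psi(x_n,v_n)-D\le\log\|\varphi\|_{3/2}+\log\|\psi\|_{3/2}\,.
\]
Thus $P^n$ and $P^{*n}$ are contractions from $L^{3/2}$ to $L^3$. They are also contractions on $L^1$ and on $L^\infty$. By Riesz--Thorin interpolation they are contractions from $L^s$ to $L^q$, with $q=s/(2-s)$ if $s\le3/2$ and $q=2s$ otherwise. In both cases $q-1\ge2(s-1)$, and iterating proves the first claim. Letting $q\downarrow1$ gives \eqref{eqn:entropy} for bounded densities, and truncation and lower semicontinuity give it in general.
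\end{proof}

To handle all R\'enyi orders at once, let $Z(\nu\|\nu')$ be the least $\zeta\ge0$ such that
\[
\int(d\nu/d\nu')^q\,d\nu'\le e^{q(q-1)\zeta^2/2}\qquad\text{for all }q>1\,.
\]
Up to parametrization, this is the concentrated privacy parameter of Bun and Steinke \cite{bun}. It satisfies data processing and the triangle inequality. For the latter, if $\zeta_1=Z(\nu\|\nu')$ and $\zeta_2=Z(\nu'\|\nu'')$, apply H\"older's inequality to $\E_{\nu'}[(d\nu/d\nu')^q(d\nu'/d\nu'')^{q-1}]$ with exponents $1+t$ and $1+1/t$, where $t=(q-1)\zeta_2/(q\zeta_1)$. Writing $\ell(a):=\sqrt{2\log(1/a)}$, we also have
\begin{equation}\label{eqn:Z}
Z(\nu P^k\|\pi)\le\theta_kZ(\nu\|\pi),\qquad 2H(\nu)\le Z(\nu\|\pi)^2,\qquad\ell(\pi(A))\le\ell(\nu(A))+Z(\nu\|\pi)\,.
\end{equation}
The first bound is Lemma \ref{lem:hyper} and the second is the limit $q\downarrow1$. The third is H\"older's inequality with $q=\ell(\pi(A))/Z(\nu\|\pi)$, and is trivial if this ratio is at most one.

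\section{Wasserstein Convergence}\label{sec:wass}
In this section $\cO^*(B)$ denotes a quantity bounded in absolute value by $C\kappa^CB$. We fix $K\ge1$ and put
\[
\delta:=\theta_{\lfloor K/2\rfloor}^{1/2}\le2e^{-cK/\sqrt\kappa}\,.
\]
Since $\theta_{j-k}\le2^{k/2}\theta_j$, we have
\begin{equation}\label{eqn:sum}
7^{-j}\le\theta_j,\qquad\sum_{k<j}7^{-k}\theta_{j-k-1}\le2\theta_j\,.
\end{equation}

\subsection{Shadow Chain}
The initial law may have infinite entropy, so we follow the sampler with a second chain that starts at equilibrium. This is an asymptotic coupling by change of measure, as in \cite{hms}; see also \cite{acz}. The shadow chain $(\bar x_k,\bar v_k)$ performs the updates of Algorithm \ref{alg} with noise
\[
\bar z_k=z_k-u_k,\qquad\text{where}\quad b_ku_k=-\eta_k(v_k-\bar v_k)-\tfrac12(x_k-\bar x_k)\,.
\]
Along the next trajectory, the difference $\xi_t$ of the positions has $\dot\xi_0=-\xi_0/2$ and $|\ddot\xi|\le|\xi|/16$. Hence $\sup_{[0,2]}|\xi|\le\frac87|\xi_0|$, $|\xi_2|\le|\xi_0|/7$ and $|\dot\xi_2|\le|\xi_0|$. If $R$ is the distance in $\R^{2d}$ between the two initial states, then for every realization of the noise,
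\begin{equation}\label{eqn:steer}
|x_k-\bar x_k|\le7^{-k}R,\qquad|v_k-\bar v_k|\le7^{1-k}R,\qquad|u_k|\le8\cdot7^{-k}R/b_k\,.
\end{equation}

Let $\mathcal F_k$ be generated by the initial data and the noise before step $k$. We use two probability measures with the same initial law $\Gamma_0$. Under $\QQ$ the $z_k$ are independent standard Gaussians, so $(x_k,v_k)$ is the sampler and $\bar z_k\sim\cN(-u_k,\Id)$ given $\mathcal F_k$. Under $\PP$ the $\bar z_k$ are independent standard Gaussians. Unless stated otherwise, $(x_0,\bar x_0)$ is a coupling of $\rho_0$ and $\pi_x$, and $v_0=\bar v_0\sim\gamma$ is independent of it. The shadow chain is then stationary under $\PP$. From now on $\nu_k$ denotes its law at step $k$ under $\QQ$.

\subsection{Bounded Displacement}
We begin with $p=\infty$. Hypercontractivity shows that $\rho_K$ gives no set too much mass. The harder half of the next lemma says that it gives no neighborhood of a set too little.

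\begin{lemma}[Comparison of sets]\label{lem:sets}
Suppose that $R\le r$ almost surely, with $r>0$. There is $0<t=\cO^*(\delta r)$ such that every closed $A\subset\R^d$ satisfies
\begin{align}
\ell(\pi_x(A^t))&\le\ell(\rho_K(A))+t\,,\label{eqn:fwd}\\
\ell(\rho_K(A^t))&\le\ell(\pi_x(A))+t\qquad\text{if }\ell(\pi_x(A))\ge1\,.\label{eqn:bwd}
\end{align}
\end{lemma}
\begin{proof}
The shifts $u_i$ are predictable and bounded. Computing moments of the Gaussian likelihood ratio one step at a time gives
\[
Z(\nu_{k+j}\|\nu_kP^j)\le\Big(\sum_{i\ge k}\|u_i\|_\infty^2\Big)^{1/2}=\cO^*(7^{-k}r)\,.
\]
By the triangle inequality and \eqref{eqn:Z}, $Z(\nu_{k+j}\|\pi)\le\theta_jZ(\nu_k\|\pi)+\cO^*(7^{-k}r)$. Start from $\nu_0=\pi$ and apply this to successive blocks of $n$ steps and to one last shorter block. This yields
\begin{equation}\label{eqn:Zk}
Z(\nu_k\|\pi)=\cO^*(\theta_kr)\,.
\end{equation}
Now \eqref{eqn:fwd} follows from \eqref{eqn:Z}, because $x_K\in A$ implies $\bar x_K\in A^t$ for $t\ge7^{-K}r$.

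For \eqref{eqn:bwd}, we may assume that $\ell_0:=\ell(\pi_x(A))\in[1,\infty)$. Condition a stationary shadow chain of $j$ steps on $\bar x_j\in A$. Its law $\sigma_i$ at step $i$ has density $g_i=P^{j-i}\mathbf 1_A/\pi_x(A)$, and $2H(\sigma_i)\le\theta_{j-i}^2\ell_0^2$ by \eqref{eqn:entropy}. Given the past, $\bar z_i$ has density $g_{i+1}(\bar x_{i+1},\bar v_{i+1})/g_i(\bar x_i,\bar v_i)$ with respect to $\gamma$. Its conditional relative entropy is therefore $H(\sigma_{i+1})-H(\sigma_i)$, and by (F1) its conditional mean has $L^2$ norm at most $\theta_{j-i-1}\ell_0$.

Let $\Gamma$ be a law for the pair of initial states with shadow marginal $\sigma_0$, and put $\bar R=\|R\|_{L^2(\Gamma)}$. Define $\MM$ by drawing the initial pair from $\Gamma$ and then drawing the $\bar z_i$ as in the conditioned chain. For any choice of $\Gamma_0$, the chain rule gives
\[
\KL(\MM\|\QQ)=\KL(\Gamma\|\Gamma_0)+\frac{\ell_0^2}2-H(\sigma_0)+\E_\MM\sum_{i<j}\Big(u_i\cdot\bar z_i+\frac{|u_i|^2}2\Big)\,.
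\]
If $\KL(\Gamma\|\Gamma_0)\le H(\sigma_0)$, then Cauchy--Schwarz, \eqref{eqn:sum} and \eqref{eqn:steer} give
\begin{equation}\label{eqn:cost}
2\KL(\MM\|\QQ)\le\ell_0^2+\cO^*(\theta_j\ell_0\bar R+\bar R^2)\,.
\end{equation}

\emph{Case $r\le\delta\ell_0$.} Take $j=K$ and $\Gamma=g_0(\bar x_0,\bar v_0)\Gamma_0$. Then $\KL(\Gamma\|\Gamma_0)=H(\sigma_0)$ and $\bar R\le r$. For $t\ge7^{-K}r$ we have $x_K\in A^t$ almost surely under $\MM$. Hence
\[
\ell(\rho_K(A^t))^2\le2\KL(\MM\|\QQ)\le\ell_0^2+\cO^*(\delta r\ell_0)\,,
\]
which implies \eqref{eqn:bwd}.

\emph{Case $r>\delta\ell_0$.} Let the sampler run alone for $k=\lfloor K/2\rfloor$ steps, and apply the construction to the remaining $j=K-k$ steps. Take $\Gamma=\Gamma_0$ to be a $W_2$-optimal coupling of the law of $(x_k,v_k)$ with $\sigma_0$. The final position of the sampler still has law $\rho_K$ under $\QQ$. By the triangle inequality through $\nu_k$ and $\pi$, with \eqref{eqn:steer}, \eqref{eqn:Zk} and (F1),
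\[
\bar R=\cO^*(\delta^2r+\delta^2\ell_0)=\cO^*(\delta r)\,.
\]
So \eqref{eqn:cost} gives $\sqrt{2\KL(\MM\|\QQ)}\le\ell_0+\cO^*(\delta r)$. For $t\ge\bar R$, let $\tau$ be the $\MM$-probability that the sampler ends outside $A^t$. Markov's inequality and \eqref{eqn:steer} give $\tau\le49^{-j}\le\min(1/49,\delta^8)$. The binary entropy of $\tau$ is at most $2\sqrt\tau$, so data processing gives $(1-\tau)\log(1/\rho_K(A^t))\le\KL(\MM\|\QQ)+2\sqrt\tau$. Therefore
\[
\ell(\rho_K(A^t))\le(1+\tau)\big(\ell_0+\cO^*(\delta r)+2\tau^{1/4}\big)\le\ell_0+\cO^*(\delta r)\,,
\]
because both $\tau\ell_0$ and $\tau^{1/4}$ are at most $\delta^2\ell_0<\delta r$.
\end{proof}

To pass from sets to couplings we use a version of Strassen's theorem \cite{strassen} in which the radius depends on the mass.

\begin{lemma}[From sets to couplings]\label{lem:strassen}
Let $\nu,\nu'$ be laws on $\R^d$, and let $\Delta\colon(0,1)\to[0,\infty)$ be measurable. Suppose that $\nu(A)\ge a$ implies $\nu'(A^{\Delta(a)})\ge a$ for every closed $A$ and every $a$. Then $W_p(\nu,\nu')\le\|\Delta\|_{L^p(0,1)}$ for all $p\in[1,\infty]$.
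\end{lemma}
\begin{proof}
Let $p<\infty$, and let $\psi,\varphi$ be bounded and continuous with $\psi(x)-\varphi(y)\le|x-y|^p$. Put $\psi^*(a)=\sup\{t:\nu(\psi\ge t)\ge a\}$, and define $\varphi^*$ in the same way under $\nu'$. The set $A=\{\psi\ge\psi^*(a)\}$ has $\nu(A)\ge a$, and $\varphi\ge\psi^*(a)-\Delta(a)^p$ on $A^{\Delta(a)}$. Hence $\varphi^*\ge\psi^*-\Delta^p$. Integrating over $a$ gives $\int\psi\,d\nu-\int\varphi\,d\nu'\le\|\Delta\|_p^p$, and Kantorovich duality concludes. For the remaining case let $p\to\infty$.
\end{proof}

\begin{lemma}[Order $p=\infty$]\label{lem:infty}
If $W_\infty(\rho_0,\pi_x)\le r$, then $W_\infty(\rho_K,\pi_x)=\cO^*(\delta r)$.
\end{lemma}
\begin{proof}
Assume $r>0$ and take $t$ from Lemma \ref{lem:sets}. By (F3), $(\Phi^{-1})'\le C|\ell'|$ on $(0,e^{-1/2}]$. So there is $s=\cO^*(t)$ such that every closed $A$ satisfies
\begin{equation}\label{eqn:iso}
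\ell(\pi_x(A^s))\le\max\{\ell(\pi_x(A))-t,\,1\}\,.
\end{equation}
By Lemma \ref{lem:strassen} it suffices to show that $\rho_K(A)\le\pi_x(A^{3(s+t)})$. Combining \eqref{eqn:fwd} and \eqref{eqn:iso} gives $\pi_x(A^{s+t})\ge\min\{\rho_K(A),e^{-1/2}\}$, which settles the case $\rho_K(A)\le e^{-1/2}$.

Otherwise let $B$ be the set of points at distance at least $3(s+t)$ from $A$. Since $B^s$ misses $A^{s+t}$, we have $\pi_x(B^s)<1/2$ and so $\ell(\pi_x(B^s))>1$. Applying \eqref{eqn:iso} to $B$ and then \eqref{eqn:bwd} to $B^s$ gives $\rho_K(B^{s+t})\ge\pi_x(B)$. As $B^{s+t}$ misses $A$, we get $\rho_K(A)\le1-\pi_x(B)\le\pi_x(A^{3(s+t)})$.
\end{proof}

\subsection{Unbounded Displacement}
For finite $p$, the displacement $R$ may be large on rare events. We bound their effect in total variation.

\begin{lemma}[Rare events]\label{lem:rare}
Let $E\in\mathcal F_0$ have probability $m>0$, and suppose that $R\le r$ on $E$. For every Borel set $A$,
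\[
\QQ(\bar x_K\in A\,|\,E)-\PP(\bar x_K\in A\,|\,E)=\cO^*\big(\delta r\sqrt{\log(e/m)}\big)\,.
\]
\end{lemma}
\begin{proof}
Fix $k<K$, and put $\theta=\theta_{K-k-1}$ and $G=P^{K-k-1}\mathbf 1_A-\pi_x(A)$. By \eqref{eqn:entropy} and Pinsker's inequality, $|\E_\nu G|\le\theta\sqrt{H(\nu)/2}$ for every $\nu$. As in \cite{bg}, the variational principle turns this into $\E_\pi e^{sG}\le e^{s^2\theta^2/8}$ for all real $s$. Averaging over $s\sim\cN(0,2/\theta^2)$ gives $\E_\pi e^{G^2/\theta^2}\le\sqrt2$, and therefore
\begin{equation}\label{eqn:G}
\E_\nu G^2\le\theta^2(H(\nu)+1)\qquad\text{for every }\nu\,.
\end{equation}
Let $\QQ_k$ be the law, conditioned on $E$, under which $\bar z_i$ has conditional law $\cN(-u_i,\Id)$ for $i<k$ and $\gamma$ for $i\ge k$. Then $\QQ_0=\PP(\cdot|E)$ and $\QQ_K=\QQ(\cdot|E)$. By \eqref{eqn:steer},
\[
\KL(\QQ_{k+1}\|\QQ_k)=\cO^*(49^{-k}r^2),\qquad\KL(\QQ_j\|\PP)\le\log(1/m)+\cO^*(r^2)\quad\text{for all }j\,.
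\]
Evaluate $G$ at $(\bar x_{k+1},\bar v_{k+1})$, which has law $\pi$ under $\PP$. The squared Hellinger distance is at most the relative entropy, so Cauchy--Schwarz and \eqref{eqn:G} give
\begin{align*}
|(\QQ_{k+1}-\QQ_k)(\bar x_K\in A)|&=|\E_{\QQ_{k+1}}G-\E_{\QQ_k}G|\\
&\le\KL(\QQ_{k+1}\|\QQ_k)^{1/2}\big(2\E_{\QQ_{k+1}}G^2+2\E_{\QQ_k}G^2\big)^{1/2}\\
&=\cO^*\Big(7^{-k}\theta_{K-k-1}\,r\big(\sqrt{\log(e/m)}+r\big)\Big)\,.
\end{align*}
By \eqref{eqn:sum}, the sum over $k$ is $\cO^*(\delta^2r\sqrt{\log(e/m)}+\delta^2r^2)$. This proves the claim if $\delta r\le1$, and otherwise the claim is trivial.
\end{proof}

We can now prove the main result. The argument interpolates between Lemmas \ref{lem:infty} and \ref{lem:rare}, in the manner of the Marcinkiewicz theorem.

\begin{proposition}[Acceleration in every $W_p$, $p>1$]\label{prop:main}
Let $f\in C^2(\R^d)$ satisfy $\mu\Id\preceq\nabla^2f\preceq L\Id$. Run Algorithm \ref{alg} with $T_k=1/(2\sqrt L)$ and $\eta_k=1-1/\sqrt\kappa$. For every $p\in(1,\infty]$, every initial law $\rho_0$ and every $K\ge1$,
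\[
W_p(\rho_K,\pi_x)\le C\kappa^C(p')^{3/2}e^{-cK/\sqrt\kappa}\,W_p(\rho_0,\pi_x)\,.
\]
Hence the distance shrinks by a factor $\epsilon\le1/2$ in $\cO(\sqrt\kappa\log(\kappa p'/\epsilon))$ iterations, with total integration time $\cO(\mu^{-1/2}\log(\kappa p'/\epsilon))$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:infty} covers $p=\infty$. Let $p<\infty$, and choose the initial coupling so that $\|R\|_p=W_p(\rho_0,\pi_x)$, which we may assume finite. Let $\nu$ be the law of $\bar x_K$ under $\QQ$. By \eqref{eqn:steer}, $W_p(\rho_K,\nu)\le\delta\|R\|_p$, so it remains to bound $W_p(\nu,\pi_x)$.

Enlarging $\mathcal F_0$, write $R=R^*(U)$ with $R^*$ nonincreasing and $U$ uniform on $(0,1)$, still with $v_0$ independent of the other initial data. Fix $a\in(0,1)$, recall that $\bar a=\min(a,1-a)$, and put $r_i=R^*(2^{-i}\bar a)$. Let $\nu'$ be the law that replaces $\nu$ when $x_0$ is reset to $\bar x_0$ on the event $E=\{U\le\bar a/2\}$. After this change the displacement is at most $r_1$. So Lemma \ref{lem:infty} and \eqref{eqn:steer} give
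\[
s:=W_\infty(\nu',\pi_x)=\cO^*(\delta r_1)\,.
\]
The change switches off the shifts on $E$ and has no effect elsewhere. Hence
\[
\nu(A)-\nu'(A)=\QQ(E,\ \bar x_K\in A)-\PP(E,\ \bar x_K\in A)\,.
\]
Split $E$ into the events $\{2^{-i}\bar a<U\le2^{1-i}\bar a\}$ for $i\ge2$, on which $R\le r_i$. By Lemma \ref{lem:rare}, $\tau:=\sup_A|\nu(A)-\nu'(A)|$ satisfies
\[
\tau\le\bar a/2,\qquad\tau=\cO^*\Big(\delta\,\bar a\sqrt{\log(e/\bar a)}\sum_{i\ge2}\sqrt i\,2^{-i}r_i\Big)\,.
\]
If $A$ is closed and $\nu(A)\ge a$, then $\pi_x(A^s)\ge\nu'(A)\ge a-\tau$. Since $\tau\le\bar a/2$, (F3) shows that a further enlargement by $C\tau/(\bar a\sqrt{\mu\log(e/\bar a)})$ raises the mass to at least $a$. Lemma \ref{lem:strassen} therefore applies to $\nu$ and $\pi_x$ with
\[
\Delta(a)=C\kappa^C\delta\sum_{i\ge1}\sqrt i\,2^{-i}R^*(2^{-i}\bar a)\,.
\]
The function $a\mapsto R^*(2^{-i}\bar a)$ has $L^p$ norm at most $2^{(i+1)/p}\|R\|_p$, and $\sum_i\sqrt i\,2^{-i/p'}\le C(p')^{3/2}$. Thus $W_p(\nu,\pi_x)=\cO^*((p')^{3/2}\delta\|R\|_p)$.
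\end{proof}

\begin{remark}
Partial refreshment and randomized integration times give the same $W_2$ rate in \cite{jiang}, but $W_\infty$ separates them. Take $f(x)=x^2/2$, $\rho_0=\cN(1,1)$, full refreshment and exponential times $T_k$. Given the times, $x_K\sim\cN(\prod_k\cos T_k,1)$. The product is arbitrarily close to $1$ with positive probability, so comparing right tails shows that $W_\infty(\rho_K,\pi_x)=1$ for every $K$.
\end{remark}

\subsection{Variable Damping}\label{sec:variable}
For $p=2$ the factor $\kappa^C$ can be removed by starting with strong dissipation and reducing it gradually. The schedule and the Lyapunov function below are modeled on those for Nesterov's method \cite{sbc}. Growing integration times play a similar role in \cite[Theorem 2]{mitra}, where the bound also involves the initial entropy.

\begin{proposition}[No logarithmic loss in $W_2$]\label{prop:variable}
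There are a universal integer $M$ and an integer $N\le C\sqrt\kappa$, depending only on $\kappa$, with the following property. Let $f$ be as in Proposition \ref{prop:main}. Run Algorithm \ref{alg} with $T_k=1/(2\sqrt L)$, and with $\eta_k=k/(k+M+1)$ for $0\le k<N$, repeated periodically. Then for every $\rho_0$ and every $j\ge1$,
\[
W_2(\rho_{jN},\pi_x)\le2^{-j}\,W_2(\rho_0,\pi_x)\,.
\]
\end{proposition}
\begin{proof}
Since $\eta_0=0$, each period starts with a fresh velocity, and it suffices to treat $j=1$. Use the shadow chain with $\|R\|_2\le r:=W_2(\rho_0,\pi_x)<\infty$. We may assume that $R$ is bounded: reset $x_0$ to $\bar x_0$ where $R$ exceeds a threshold, let the threshold grow, and use lower semicontinuity of $W_2$. The shifts are then bounded, so the laws of the shadow chain under $\QQ$ have densities in $L^2(\pi)$.

For these laws use the notation from the proof of Lemma \ref{lem:hyper}, and put $w_k=w(\nu_k)$. As $b_k^2\ge1/(k+1)$, \eqref{eqn:steer} gives $d_k:=\|u_k\|_{L^2(\QQ)}\le8\sqrt{k+1}\,7^{-k}r$. Convexity of relative entropy gives $J_k\le I_k+d_k^2/2$. With (F2) and $\E_\QQ[\bar z_k|\mathcal F_k]=-u_k$, we obtain
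\begin{equation}\label{eqn:refresh}
I_k'\le\eta_kI_k+d_k^2,\qquad H_{k+1}\le H_k-(1-\eta_k)I_k+d_k^2,\qquad\cC_k'\le\eta_k\cC_k+d_k\sqrt{2w_k}\,.
\end{equation}
Fix $M\ge\max(32,4C_0)$. Put $t_k=k+M$, $\alpha_k=2k/M$, $\beta_k=t_k^2/M$, and
\[
\cE_k=w_k+\alpha_k\cC_k+\beta_kH_k-\tfrac12t_kI_k\,.
\]
By \eqref{eqn:basic}, $|\alpha_k\cC_k|\le w_k/2+2\alpha_k^2H_k$. Since $2\alpha_k^2\le\beta_k/4$ and $t_k\le\beta_k$, we have $\cE_k\ge w_k/2+\beta_kH_k/4$. Lemma \ref{lem:flow} gives
\[
w_{k+1}+\alpha_{k+1}\cC_{k+1}\le w_k+(2+\alpha_{k+1})\cC_k'+(1+\alpha_{k+1})\big(C_0(I_k'+I_{k+1})-2H_{k+1}\big)\,,
\]
and the coefficients satisfy
\begin{gather*}
(2+\alpha_{k+1})\eta_k=\alpha_k,\qquad\beta_{k+1}-2(1+\alpha_{k+1})\le\beta_k,\\
\beta_k(1-\eta_k)\ge t_k,\qquad C_0(1+\alpha_{k+1})\le t_k/2\,.
\end{gather*}
Inserting \eqref{eqn:refresh} therefore yields
\[
\cE_{k+1}\le\cE_k+(2+\alpha_{k+1})d_k\sqrt{2w_k}+(\beta_k+t_k/2)d_k^2\le\big(\sqrt{\cE_k}+C(k+1)d_k\big)^2\,.
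\]
Since $\cE_0=0$ and $\sum_k(k+1)d_k\le Cr$, we get $\cE_N\le Cr^2$, and so $H_N\le Cr^2/N^2$. By (F1) and \eqref{eqn:steer},
\[
W_2(\rho_N,\pi_x)\le7^{-N}r+\sqrt{2H_N/\mu}\le C\sqrt\kappa\,r/N\,.
\]
Take $N=\lceil2C\sqrt\kappa\rceil$.
\end{proof}

\section{Tightness}\label{sec:tight}
We finish by checking that neither the rate nor the range of $p$ in Proposition \ref{prop:main} can be improved. The dilation that suppresses the noise in part (ii) is also used in \cite{br-strang}.

\begin{proposition}[Limits of acceleration]\label{prop:lower}
Let $\kappa$ exceed a universal constant. Fix any deterministic schedule $(T_k,\eta_k)_{k<K}$, and put $t=\sum_kT_k$.
\begin{enumerate}
\item[(i)] For some admissible quadratic $f$ and some $\rho_0$, $W_p(\rho_K,\pi_x)/W_p(\rho_0,\pi_x)\ge e^{-C\sqrt\mu\,t}$ for all $p$.
\item[(ii)] For some $d$, some admissible $f$ and some $\rho_0$, $W_1(\rho_K,\pi_x)/W_1(\rho_0,\pi_x)\ge e^{-C\mu t/\sqrt L}$.
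\end{enumerate}
\end{proposition}
\begin{proof}
Consider the scalar equation $\ddot\xi=-S(\tau)\xi$ on $[0,t]$, with $\xi(0)=1$ and $\dot\xi(0)=0$, where $\dot\xi$ is multiplied by $\eta_k$ at the $k$th refreshment. Write $\xi(\tau;\zeta)$ for the solution with $S\equiv\zeta^2$.

(i) The function $\zeta\mapsto\xi(t;\zeta)$ is entire, equals $1$ at $0$, and has modulus at most $e^{|\zeta|t}$. Apply the two-constants theorem on the disc $|\zeta|<3\sqrt\mu$ slit along $[\sqrt\mu,2\sqrt\mu]$. The harmonic measure of the slit seen from $0$ is a universal constant, so $|\xi(t;\zeta)|\ge e^{-C\sqrt\mu\,t}$ for some $\zeta$ on the slit. Take $f(x)=\zeta^2x^2/2$, and let $\rho_0$ be the translate of $\pi_x$ by $1$. Then $\rho_K$ is the translate by $\xi(t;\zeta)$.

(ii) Rescale so that $L=2$, and assume that $\lambda:=2\mu\le1/6400$. We first find a step function $S$ with values in $\{\lambda,1\}$ such that $|\xi(t)|\ge e^{-80\lambda t}$. The ratio $y=-\dot\xi/\xi$ obeys $\dot y=S+y^2$ and is multiplied by $\eta_k$ at refreshments. Cut $[0,t]$ into windows of length $10$. We maintain $\xi\ne0$ and $y\le40\lambda$ at the start of each window.

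If the product of the $\eta_k$ in the window is at most $1/2$, or if the window is incomplete, take $S=\lambda$. The comparison solution started from $y=40\lambda$ grows at speed at most $2\lambda$. So $y\le80\lambda$ throughout, and $y\le40\lambda$ at the end of a complete window.

Otherwise take $S=1$ until $\xi$ vanishes. Here $\arctan y$ grows at unit speed, and a refreshment lowers it by at most $\frac12\log(1/\eta_k)$, so this takes time less than $4$. Meanwhile $\xi^2+\dot\xi^2$ loses at most a factor $4$, so the speed $v_*$ at the zero is at least half of the starting value of $|\xi|$. For the rest of the window take $S=\lambda$. The outward speed stays above $v_*/2-100\lambda v_*\ge v_*/3$, so the window ends with $|\xi|\ge2v_*$ and $y<0$. This completes the construction of $S$.

Next we realize $S$ as a curvature along a trajectory. The coefficient of $\zeta^2$ in $\xi(\tau;\zeta)$ is strictly decreasing in $\tau$. By analyticity, any two distinct times are therefore separated by $\xi(\cdot\,;\zeta)$ for some $\zeta\in[\sqrt\lambda,1]$. Remove small open intervals around the jumps of $S$, leaving two compact sets of times, on which $S=\lambda$ and $S=1$. By compactness there are finitely many such $\zeta_i$ for which the curve $q(\tau)=(\xi(\tau;\zeta_i))_i$ maps these sets to disjoint sets. Choose a smooth $\hat S$ with values in $[\lambda,1]$, constant outside a compact set, such that $\hat S\circ q=S$ on both. If the removed intervals are small enough, the solution with coefficient $\hat S\circ q$ has $|\xi(t)|>e^{-81\lambda t}$.

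Multiplying $\xi^2/2$ by a cutoff that varies slowly in $\log|\xi|$ gives a smooth, compactly supported $\chi$ that equals $\xi^2/2$ near $0$ and has $-1/\kappa\le\chi''\le3/2$. Put
\[
F(q,\xi)=\frac12\sum_i\zeta_i^2q_i^2+\frac\lambda2\xi^2+(\hat S(q)-\lambda)\,\varepsilon^2\chi(\xi/\varepsilon)\,.
\]
As $\varepsilon\to0$, the Hessian of $F$ is uniformly close to a diagonal matrix with entries in $[3\mu/2,3L/4]$, so $F$ is admissible for small $\varepsilon$. The noiseless algorithm, started at rest from $(q(0),0)$, follows $(q(\tau),0)$. Its linearization in the last coordinate is the scalar equation with coefficient $\hat S\circ q$. So the map $\Psi$ from initial to final position has Lipschitz constant greater than $e^{-81\lambda t}$.

Finally let $f=\Lambda^2F(\cdot/\Lambda)$ and $G(x)=\E[x_K|x_0=x]$. Dividing this chain by $\Lambda$ gives the chain for $F$ with its noise and initial velocity divided by $\Lambda$. Hence $G(\Lambda x)/\Lambda\to\Psi(x)$ as $\Lambda\to\infty$, and for large $\Lambda$ there are points with $|G(x)-G(x')|>e^{-81\lambda t}|x-x'|$. Let $U_x,U_{x'}$ be uniform on balls of equal small radius around them, and let $\rho_0=\pi_x+a(U_x-U_{x'})$ with $a>0$ so small that $\rho_0\ge0$. Then $W_1(\rho_0,\pi_x)=a|x-x'|$. By continuity of $G$, the means of $\rho_K$ and $\pi_x$ differ by at least $ae^{-81\lambda t}|x-x'|$, which is a lower bound on $W_1(\rho_K,\pi_x)$.
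\end{proof}

By part (i), the total time in Proposition \ref{prop:main} is optimal up to a constant when $\epsilon\le1/(\kappa p')$, and that in Proposition \ref{prop:variable} is optimal for all $\epsilon\le1/2$. By part (ii), shrinking $W_1$ by a factor $\epsilon$ from every initial law takes time $\Omega(\frac{\sqrt L}\mu\log\frac1\epsilon)$, which is the unaccelerated cost of \cite{chen}.

\section{Discussion}
Reduced dissipation gives the same $\sqrt\kappa$ speed-up on general strongly convex, smooth potentials as on quadratics, in $W_p$ for exactly the orders $p>1$. Three questions remain open. For $p\ne2$ we have not removed the $\log\kappa$ in the complexity. Our constants are not optimized, and we do not cover the longer integration time $\pi/(\sqrt L+\sqrt\mu)$ that \cite{jiang} uses for quadratics. Finally, all our bounds concern the exact flow. Since standard splittings with fixed parameters lose the acceleration \cite{br-strang}, it would be useful to know which integrators retain it in $W_p$.

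\end{document}
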